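# Learning to Bid in Non-Stationary First-Price Auctions When Losses Can Be Made Up

Claude

*Autonomous unpublished manuscript*

## Abstract

When the opponents' highest bid has temporal variation $V$ over $T$ first-price auctions, the minimax dynamic regret is known to be of order $\sqrt{TV}$, up to logarithmic factors. This rate assumes additive values, under which a lost auction is lost for good. An advertiser with a frequency cap or a daily quota can instead buy a later impression. We determine what this ability is worth. For every monotone valuation with bounded marginal values, we show that bidding against adaptive opponents is equivalent, up to a factor of three and an additive $V$, to buying at posted prices when orders fail at random and reliability has a price. For a campaign repeated daily, the regret has order $T^{1/(r+1)}V^{r/(r+1)}$, where $r$ is the smallest number of lost auctions that the campaign cannot absorb, and we find the leading constant. The same order holds against fixed bid sequences, and a deterministic policy attains it from binary feedback alone. For daily quotas we determine the regret up to absolute constants. For a bidder who wants one of $n$ impressions, adaptive opponents inflict about $n/(2e)$ times the regret of fixed ones.

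## 1. Introduction

Display advertising is now sold mostly through first-price auctions. A bidder in this format must predict the highest competing bid, and her errors have unequal costs. A slight overbid wastes a little money, whereas a slight underbid forfeits the impression.

Hu, Fan, Yao, Zhang and Zhou (2025) quantify this asymmetry in a drifting market. They compare the learner with a bidder who knows every competing bid in advance, and show that the minimax dynamic regret is $\tilde\Theta(\sqrt{TV})$ when the highest competing bid has temporal variation $V$. Convex Lipschitz losses with exact feedback admit regret $O(V)$, so the discontinuity of the reward has a polynomial cost.

Their lower bound raises the competing bid by a tiny amount at an unpredictable time, and the learner loses one impression. With additive values this loss is permanent. Many campaigns, however, want to reach a user once a day, or to fill a daily quota, and have more opportunities than they need. Such a bidder can raise her bid and try again. This leads to the questions of this work:

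*What is the dynamic regret when a lost auction can be made up? Which property of the bidder's valuation determines it?*

### 1.1. Our Contributions

- **An equivalence for all valuations.** Consider a market in which the learner sees each price before buying, but each order fails with probability $q$. She chooses $q$ and pays about $V/(2q)$ for it. Her optimal cost in this market determines the minimax dynamic regret in first-price auctions, up to a factor of three and an additive $V$. Neither substitutability nor stationarity of the valuation is assumed.
- **A hierarchy of rates.** For a campaign repeated over $D$ days, the regret is a Legendre-type transform of the campaign's expected loss under random failures. An integer $r$, the redundancy, determines the exponent. The square-root rate is the case $r=1$, and every positive integer occurs.
- **Fixed sequences and binary feedback.** The same order holds against fixed sequences, which is the criterion of Hu et al. It can be attained by observing only wins and losses, with no logarithmic factor.
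- **Quotas and frequency caps.** We resolve daily quotas up to absolute constants. For a cap of one we also find the leading constant against fixed sequences.

**Table 1.** Minimax dynamic regret with $n$ auctions on each of $D$ days. Section 3.4 gives the parameter ranges.

| Valuation | Opponents | Regret |
|---|---|---|
| Additive (Hu et al.) | fixed | $\tilde\Theta(\sqrt{TV})$ |
| Redundancy $r$ | adaptive | $\sim(r+1)(cD)^{\frac1{r+1}}\left(\frac V{4r}\right)^{\frac r{r+1}}$ |
| Redundancy $r$, full or binary feedback | fixed | $\Theta\big(D^{\frac1{r+1}}V^{\frac r{r+1}}\big)$ |
| $k$ of $n$, with $r=n-k+1$ | adaptive | $\Theta\big(D^{\frac1{r+1}}\left(\frac{nV}r\right)^{\frac r{r+1}}+\min\{k,r\}V\big)$ |
| One of $n$ | fixed | $\sim(n+1)\left(\frac D{(n+1)!}\right)^{\frac1{n+1}}\left(\frac V{2n}\right)^{\frac n{n+1}}$ |

### 1.2. Key Challenges

The regret no longer splits over rounds. The cost of losing an auction depends on the remaining opportunities, and the opponents can attack those too. Bids must therefore use margins on several scales, and a lower bound must threaten all these scales at once. We obtain the margins and the threats from the same value function, that of the posted-price market.

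Fixed sequences need a separate lower bound, because they cannot react to the learner's losses. Under binary feedback the learner must also locate the price, and ordinary binary search loses too many auctions to avoid a logarithmic factor.

### 1.3. Paper Organization

Section 2 discusses earlier work. Section 3 gives the model and the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists what remains open.

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x_{1:t}=(x_1,\dots,x_t)$. The indicator of an event is $\mathbf 1(\cdot)$. The relation $A\sim B$ means $A/B\to1$. We call the opponents' highest bid the *price*.

## 2. Related Work

**First-price auctions.** Han et al. (2020) and Han, Weissman and Zhou (2025) study regret against a fixed bidding policy. The closest work is Hu et al. (2025), whose benchmark and variation measure we adopt. Their values are additive and revealed online, whereas our valuation is general and known in advance. The single-auction distributions in Lemma 3 are standard in robust pricing (Bergemann and Schlag 2008) and in price-of-anarchy proofs (Syrgkanis and Tardos 2012).

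**Non-additive values.** Boutilier, Goldszmidt and Sabata (1999) compute bids in sequential auctions by dynamic programming when price distributions are known. Narayan, Rayaprolu and Vetta (2021) study the profit that a bidder can guarantee against an adversary. Fikioris et al. (2024) and Heymann and Sakhi (2026) learn to bid in stochastic second-price auctions when values depend on the time since the last win. We know of no earlier dynamic regret rates for non-additive valuations under a variation budget on prices.

**Learning in non-stationary environments.** Variation budgets go back to Besbes, Gur and Zeevi (2015). For exact feedback, see Jadbabaie et al. (2015). Paes Leme et al. (2021) price against a drifting value with binary feedback. Feng and Rezaeimoghadam (2026) obtain regret $O((\sqrt{TV}+1)\log T)$ for that problem under a total variation budget. After reflecting prices, their problem is our case $n=r=1$, where Theorem 3 removes the logarithm for $V\ge1$. Our binary-feedback policy borrows the search-then-hold structure of these two papers and the one-sided search of Kleinberg and Leighton (2003).

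**Reliability.** Expansions of failure probabilities in terms of minimum cuts are classical (Colbourn 1987). Counting the disturbances that a strategy survives also appears in controller synthesis (Neider, Weinert and Zimmermann 2020). Raising a bid geometrically after each rejection is familiar from online bidding (Chrobak et al. 2008).

## 3. Problem Formulation and Main Results

### 3.1. Problem Formulation

A *valuation* is a function $f:2^{[T]}\to\mathbb R$ with $f(\emptyset)=0$ and $0\le f(S\cup\{t\})-f(S)\le1$. The learner knows $f$ and is shown an opening price $m_0\in[0,1]$ chosen by the opponents.

In round $t$ she bids $b_t\in[0,1]$ or abstains, while the opponents simultaneously choose $m_t\in[0,1]$. She wins and pays $b_t$ if $b_t\ge m_t$. She then observes $m_t$. Let $S_t$ be the set of rounds won up to time $t$. The benchmark and the dynamic regret are
$$
\mathrm{OPT}(m)=\max_{S\subseteq[T]}\Big\{f(S)-\sum_{t\in S}m_t\Big\},\qquad
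\mathrm{DR}_T=\mathrm{OPT}(m)-f(S_T)+\sum_{t\in S_T}b_t\ \ge 0 .
$$
For $f(S)=\sum_{t\in S}v_t$, the benchmark is $\sum_t(v_t-m_t)^+$, as in Hu et al.

Let $V_T=\sum_{t=1}^T|m_t-m_{t-1}|$, with upward part $V_T^+$ and downward part $V_T^-$. Prices lie in $[0,1]$, so $V_T^+\le(V_T+1)/2$. For a known budget $V>0$ we consider three minimax values of $\mathbb E[\mathrm{DR}_T]$ over randomized policies:

- $R(V)$: the opponents may randomize and react to earlier rounds, subject to $\mathbb E[V_T]\le V$.
- $R^{\rm fix}(V)$: the opponents choose a fixed sequence with $V_T\le V$.
- $R^{\rm bin}(V)$: as for $R^{\rm fix}$, but the learner sees only her wins and losses, and is not shown $m_0$.

Clearly $R^{\rm fix}\le\min\{R,R^{\rm bin}\}$. Abstention and the opening price are conveniences. Against fixed sequences, a zero bid is at least as good as abstaining, and withholding $m_0$ costs at most $1$.

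**Example 1.** There are two auctions on each of $D$ days, and the learner values her first win of the day at $1$. She bids $\epsilon^2$ above the last price and, if she loses, $\epsilon$ above the new price. A first loss costs her $\epsilon$ and requires a price rise of $\epsilon^2$. A second loss costs at most $1$ and requires a rise of $\epsilon$. Her regret is at most $D\epsilon^2+V/\epsilon+V$. For $V\le D$ and $\epsilon=(V/D)^{1/3}$, this is $O(D^{1/3}V^{2/3})$.

### 3.2. The Posted-Price Market with Failures

In round $t$ of the auxiliary market, the opponents post a price $x_t\in[0,1]$, having seen all earlier rounds. The learner sees $x_t$ and then orders or passes. An order fails independently with probability $q$, at no charge. Otherwise she receives impression $t$ and pays $x_t$. Regret is measured against $\mathrm{OPT}(x)$, which suffers no failures.

Let $\mathrm{var}(x)=\sum_{t=2}^T|x_t-x_{t-1}|$, and let $P_q(V)$ be the minimax regret subject to $\mathbb E[\mathrm{var}(x)]\le V$. For $\mu\ge1$ define
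$$
q(\mu)=\int_0^1(1-e^{-z/\mu})\,dz=1-\mu(1-e^{-1/\mu}).
$$
Then $\frac1{3\mu}\le q(\mu)\le\frac1{2\mu}$, and $q(\mu)\sim\frac1{2\mu}$ as $\mu\to\infty$. The cost of the market with optimally chosen reliability is
$$
\Psi(V)=\inf_{\mu\ge1}\{P_{q(\mu)}(V)+\mu V\}.
$$

For $\lambda\ge0$, let $\Phi(\lambda)$ be the minimax value of $\mathbb E[\mathrm{DR}_T-\lambda V_T]$ against unconstrained adaptive opponents. Let $\Phi_q(\lambda)$ be its analogue in the posted-price market. Constant prices show that both are nonnegative.

**Lemma 1.** *We have $R(V)=\inf_{\lambda\ge0}\{\lambda V+\Phi(\lambda)\}$ and $P_q(V)=\inf_{\lambda\ge0}\{\lambda V+\Phi_q(\lambda)\}$.*

*Proof.* Fix a policy, and let $h(w)$ be its worst expected regret when the expected variation is at most $w$. The function $h$ is finite and nondecreasing on $[0,\infty)$. It is concave because the opponents can mix strategies. For every $\lambda\ge0$,
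$$
h(V)\le\lambda V+\sup\mathbb E[\mathrm{DR}_T-\lambda V_T],
$$
with equality when $\lambda$ is a supergradient of $h$ at $V>0$. Take the infimum over policies and exchange the two infima. The second identity has the same proof. ∎

The posted-price market is a game of perfect information, so $\Phi_q(\lambda)$ is given by backward induction. Set
$$
W_T(x_{1:T},S)=\mathrm{OPT}(x)-f(S)+\sum_{t\in S}x_t-\lambda\,\mathrm{var}(x).
$$
For $S\subseteq[t-1]$, define the gain $G_t=W_t(x_{1:t},S)-W_t(x_{1:t},S\cup\{t\})$ and the *stake* $s_t=G_t^+$. Then set
$$
W_{t-1}(x_{1:t-1},S)=\max_{x_t\in[0,1]}\{W_t(x_{1:t},S)-(1-q)s_t\}.\tag{1}
$$
All these functions are continuous in the prices, and $W_0=\Phi_q(\lambda)$.

**Lemma 2.** *The stake satisfies $s_t\le1-x_t$.*

*Proof.* We show by downward induction on $i\ge t$ that $W_i(x_{1:i},S)\le W_i(x_{1:i},S\cup\{t\})+1-x_t$ whenever $t\notin S$. For $i=T$ this is the bound on marginal values. The expression maximized in (1) at time $i$ equals
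$$
\min\{W_i(x_{1:i},S),\ qW_i(x_{1:i},S)+(1-q)W_i(x_{1:i},S\cup\{i\})\}.
$$
This is monotone in $W_i$ and commutes with adding a constant, so the inequality passes from $i$ to $i-1$. ∎

**Lemma 3.** *Let $s\ge0$, $\mu\ge1$ and $q=q(\mu)$.*

*(a) If $Z$ is uniform on $[0,1]$ and $\delta=s(1-e^{-Z/\mu})$, then for every real $y$,*
$$\mathbb E[(s-\delta)\mathbf 1(\delta\ge y)]\ge(1-q)s-\mu y^+ .$$

*(b) There is a random variable $\xi\in[0,s]$ such that for every real $\delta$,*
$$\mathbb E[(s-\delta)^+\mathbf 1(\delta\ge\xi)]\le(1-q)s-\mu\mathbb E[\xi].$$

*Proof.* The case $s=0$ is trivial. Otherwise let $\bar\delta=s(1-e^{-1/\mu})$, so that $\mu\bar\delta=(1-q)s$.

In (a), $\delta$ has density $\mu/(s-\delta)$ on $[0,\bar\delta]$. The expectation therefore equals $\mu(\bar\delta-y^+)^+$.

In (b), take $\mathbb P(\xi\le y)=(s-\bar\delta)/(s-y)$ for $y\in[0,\bar\delta]$, with an atom at $0$. The left side is at most $s-\bar\delta$. Integration gives $\mathbb E[\xi]=\bar\delta-(s-\bar\delta)/\mu$, so the right side equals $s-\bar\delta$. ∎

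We use the following bookkeeping in both directions. Given a play of the first-price auction and any reference prices $x_t\in[0,1]$, put $\delta_t=b_t-x_t$ and
$$
Y_t=W_t(x_{1:t},S_t)+\sum_{i\in S_t}\delta_i .
$$
Then $Y_0=\Phi_q(\lambda)$, and
$$
\mathrm{DR}_T=Y_T+\lambda\,\mathrm{var}(x)+\mathrm{OPT}(m)-\mathrm{OPT}(x).\tag{2}
$$
With $G_t$ and $s_t$ evaluated at $(x_{1:t},S_{t-1})$, equation (1) gives
$$
Y_t-Y_{t-1}\le(1-q)s_t-(G_t-\delta_t)\mathbf 1(\delta_t\ge m_t-x_t).\tag{3}
$$
The last term is absent if the learner abstains. Equality holds when $x_t$ attains the maximum in (1).

### 3.3. Campaigns and Their Redundancy

A *campaign* is a valuation $g\not\equiv0$ on $[n]$ that is repeated over $D$ consecutive days. Thus $T=nD$, and $f$ is the sum of the daily values. For a price $x\in[0,1]$, let
$$
\mathrm{gap}_x(S)=\max_{S'\subseteq[n]}\{g(S')-x|S'|\}-(g(S)-x|S|)\in[0,n].
$$
Let $a=\max_{S\ne\emptyset}g(S)/|S|\in(0,1]$. Then $\mathrm{gap}_x(\emptyset)=0$ exactly when $x\ge a$.

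Suppose the learner wins the set $S$ on a day with prices $m_i$ and bids $b_i$. Comparing the benchmark with its value at a constant price $y\in[0,1]$ gives
$$
-\sum_{i=1}^n(m_i-y)^+\ \le\ \text{day's regret}-\mathrm{gap}_y(S)-\sum_{i\in S}(b_i-y)\ \le\ \sum_{i=1}^n(y-m_i)^+ .\tag{4}
$$

A *plan* $\sigma$ decides in each round of a day whether to order, as a deterministic function of the outcomes of its earlier orders. Let $S(\sigma,F)$ be the set it acquires when orders fail exactly in the rounds of $F\subseteq[n]$. The plan is *$j$-robust at $x$* if $\mathrm{gap}_x(S(\sigma,F))=0$ whenever $|F|<j$.

The *redundancy* $r$ is the largest $j$ such that every $x\in[0,1]$ has a $j$-robust plan. We have $1\le r\le n$. Define also
$$
c(x)=\min_{\sigma\ r\text{-robust at }x}\ \sum_{|F|=r}\mathrm{gap}_x(S(\sigma,F)),\qquad c=\sup_{x}c(x).
$$
The maximality of $r$ gives $c>0$. Finally, let $F_q$ contain each round independently with probability $q$, and set
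$$
U(q)=\max_{x}\min_\sigma\mathbb E[\mathrm{gap}_x(S(\sigma,F_q))],\qquad
H(V)=\inf_{\mu\ge1}\Big\{D\,U(q(\mu))+\frac{\mu V}2\Big\}.
$$

**Lemma 4.** *Fix $g$. Then $U(q)\sim cq^r$ as $q\to0$. Consequently, as $V/D\to0$,*
$$
H(V)\sim(r+1)(cD)^{\frac1{r+1}}\Big(\frac V{4r}\Big)^{\frac r{r+1}}.
$$

*Proof.* The plan attaining $c(x)$ has expected gap at most $c(x)q^r+n2^nq^{r+1}$. Hence $\limsup U(q)/q^r\le c$.

Conversely, fix $x$. There are finitely many plans. One that is not $r$-robust at $x$ has expected gap $\Omega(q^{r-1})$, and one that is has expected gap at least $c(x)q^r(1-q)^n$. Hence $\liminf U(q)/q^r\ge c(x)$ for every $x$.

It follows that $U(q(\mu))\sim c(2\mu)^{-r}$, and that $H(V)=o(D)$. The function $U(q(\mu))$ is continuous and positive, so near-minimizers in $H$ tend to infinity. Minimizing $cD(2\mu)^{-r}+\mu V/2$ gives the formula. ∎

**Example 2 (matroids and quotas).** Let $g$ be the rank function of a matroid. The plan that orders whenever the rank would increase acquires a basis of $[n]\setminus F$, which is the best available set at every price. Thus $U(q)=\mathbb E[g([n])-g([n]\setminus F_q)]$. Here $r$ is the minimum size of a cocircuit and $c$ is the number of cocircuits of that size. For the quota $g(S)=\min\{|S|,k\}$, we get $r=n-k+1$ and $c=\binom nr$.

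**Example 3 (a soft cap).** Suppose that the first impression of a day is worth $1$ and each further one is worth $\beta\in[0,1]$. Then $U(q)=(1-\beta)q^n+\beta nq$. For fixed $n$ and $V\le D$, the function $H$ has order $\sqrt{\beta DV}+D^{1/(n+1)}V^{n/(n+1)}$. So the faster rate degrades gradually when substitution is imperfect.

### 3.4. Main Results

**Theorem (summary).**

- *For every valuation and every $V>0$, we have $\frac13(\Psi(V)-V)\le R(V)\le\Psi(V)$ (Theorems 1 and 5).*
- *For every campaign, $H(V)-V/2\le R(V)\le H(V+1)+(n+1)V$ (Theorems 2(a) and 6(a)). By Lemma 4, for fixed $g$, as $V\to\infty$ and $V/D\to0$,*
$$R(V)\sim(r+1)(cD)^{\frac1{r+1}}\Big(\frac V{4r}\Big)^{\frac r{r+1}}.$$
- *For a quota $1\le k<n$ and $0<V\le rD/n$, the value $R(V)$ is within absolute constant factors of $A+\min\{k,r\}V$ (Theorems 2(b) and 6(b)), where*
$$A=D^{\frac1{r+1}}(nV/r)^{\frac r{r+1}}.$$
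- *For every campaign and $1\le V\le D$, both $R^{\rm fix}(V)$ and $R^{\rm bin}(V)$ are $\Theta\big(D^{\frac1{r+1}}V^{\frac r{r+1}}\big)$, with constants depending only on $g$ (Theorems 3 and 7).*
- *For the quota $k=1$ and fixed $n$, as $V\to\infty$ and $V/D\to0$ (Theorems 4 and 8),*
$$R^{\rm fix}(V)\sim(n+1)\Big(\frac D{(n+1)!}\Big)^{\frac1{n+1}}\Big(\frac V{2n}\Big)^{\frac n{n+1}}.$$

## 4. Dynamic Regret Upper Bounds

### 4.1. Dynamic Regret under an Arbitrary Valuation

The learner treats the last observed price as a posted price and adds a random margin proportional to the stake.

> **Algorithm 1 (stake-proportional bidding).** The inputs are $\lambda\ge0$ and $\mu\ge1$. Compute (1) with $q=q(\mu)$. In round $t$:
> 1. Set $x_t=m_{t-1}$ and evaluate $s_t$ at $(x_{1:t},S_{t-1})$.
> 2. If $s_t=0$, abstain. Otherwise draw a fresh uniform $Z_t\in[0,1]$ and bid $x_t+s_t(1-e^{-Z_t/\mu})$.

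By Lemma 2, the bids lie in $[0,1]$.

**Theorem 1.** *Against any adaptive opponents, Algorithm 1 satisfies*
$$
\mathbb E[\mathrm{DR}_T]\le\Phi_{q(\mu)}(\lambda)+\mathbb E[\lambda V_T+\mu V_T^++V_T^-].
$$
*Consequently $R(V)\le\Psi(V)$.*

*Proof.* Condition on the past and on $m_t$, which are independent of $Z_t$. If $s_t=0$, then (3) gives $Y_t\le Y_{t-1}$. Otherwise $G_t=s_t$, and (3) and Lemma 3(a) bound the conditional mean of $Y_t-Y_{t-1}$ by $\mu(m_t-m_{t-1})^+$. Therefore
$$
\mathbb E[Y_T]\le\Phi_q(\lambda)+\mu\mathbb E[V_T^+].
$$
Moreover $\mathrm{var}(x)\le V_T$, and $\mathrm{OPT}(m)-\mathrm{OPT}(x)\le\sum_t(x_t-m_t)^+=V_T^-$. Substituting into (2) proves the first claim.

Since $\mu\ge1$, it follows that $R(V)\le\Phi_{q(\mu)}(\lambda)+\lambda V+\mu V$. Minimize over $\lambda$ using Lemma 1, and then over $\mu$. ∎

### 4.2. Dynamic Regret Rates for Campaigns and Quotas

**Theorem 2.** *(a) For every campaign, $R(V)\le H(V+1)+(n+1)V$.*

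*(b) For a quota and $0<V\le rD/n$, we have $R(V)\le3A+\min\{k,r\}V$.*

*Proof.* (a) In the posted-price market, let $y$ be the first price of a day. Follow the plan minimizing $\mathbb E[\mathrm{gap}_y(S(\sigma,F_q))]$. By (4), with payments equal to prices, the day's regret is at most $\mathrm{gap}_y(S)+\sum_i|x_i-y|$. The first term has mean at most $U(q)$. The second is at most $n$ times the day's variation. Hence $\Phi_q(n)\le DU(q)$. Theorem 1 with $\lambda=n$ gives, for every $\mu\ge1$,
$$
R(V)\le DU(q(\mu))+nV+\mu(V+1)/2+V .
$$

(b) In the posted-price market, order in every round until $k$ orders have succeeded. The shortfall $k-|S|$ equals $(X-r+1)^+$, where $X=|F_q|$.

Extend $S$ to a set $S'$ of size $k$, and let $S^*$ consist of the $k$ cheapest rounds. The day's regret is at most
$$
k-|S|+\sum_{i\in S'}x_i-\sum_{i\in S^*}x_i .
$$
Since $|S'\setminus S^*|\le\min\{k,r\}$, the difference of the two sums is at most $\min\{k,r\}$ times the day's variation. Also,
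$$
\mathbb E(X-r+1)^+\le\mathbb E\binom Xr=\binom nrq^r\le\Big(\frac{enq}r\Big)^r .
$$
Thus $P_q(V)\le D(enq/r)^r+\min\{k,r\}V$. Now put
$$
z=\Big(\frac{nV}{rD}\Big)^{\frac1{r+1}}\le1,\qquad\text{so that}\qquad A=Dz^r=\frac{nV}{rz}.\tag{5}
$$
For $\mu=2n/(rz)$ we have $enq(\mu)/r\le z$ and $\mu V=2A$. The claim follows from $R\le\Psi$. ∎

### 4.3. Dynamic Regret Rates under Binary Feedback

Fix an integer $K\ge2$, and set $\mu=K^2$ and $\epsilon=\mu^{-r}$. Define margins $e_0=0$ and $e_j=\epsilon\mu^j$ for $1\le j\le r$. The policy spends each day testing one price level.

> **Test of a level $y$.**
> - If $y<0$, answer *low* without using a day.
> - If $y\ge a$, abstain for a day and answer *high*.
> - Otherwise follow an $r$-robust plan at $y$ for a day, treating lost bids as failed orders. When the plan orders after $j$ losses, bid $\min\{1,y+e_j\}$. Quit for the day at the $r$-th loss. Also quit, instead of bidding, if nothing has been won that day and $y+e_j>a$. Answer *low* if any bid was lost, and *high* otherwise.

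For the analysis, we mark one round of each day. It is the round of the first lost bid if there is one, otherwise the round of the first bid, and otherwise the first round. Let $p$ be the minimum of $a$ and the price in the marked round. Let $\omega$ be the difference between the day's highest and lowest prices. Indexing days by $d$, we have $\sum_d|p_d-p_{d-1}|\le V_T$ and $\sum_d\omega_d\le V_T$.

**Lemma 5.** *The answer is high exactly when $y\ge p$. The day's regret is at most $3n(\ell+\mu\omega)$, where $\ell=y-p$ on a high day and $\ell=\mu(\epsilon+p-y)$ on a low day.*

*Proof.* If $y\ge a$, then $y\ge p$. If $0\le y<a$, the plan orders at least once because $\mathrm{gap}_y(\emptyset)>0$. The bid in the marked round equals $y$, and it wins exactly when the answer is high. This proves the first claim.

If all of the day's prices exceed $a$, the learner wins nothing and the benchmark is zero. Otherwise $p$ lies between the lowest and the highest price, so every price is within $\omega$ of $p$.

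On a high day, (4) at the level $\min\{y,a\}$ bounds the regret by $n(y-p+\omega)$.

On a low day, let $j\ge1$ be the total number of losses and put $B=\epsilon+p-y+\omega$. The last lost bid was $y+e_{j-1}$, so $e_{j-1}<p-y+\omega$. Hence $e_j\le\mu(\epsilon+e_{j-1})\le\mu B$. We also have $\mathrm{gap}_y(S)\le ne_j$ in each of the three possible cases:

- If the plan was completed with $j<r$, the gap is zero.
- If $j=r$, then $e_j=1$.
- If the learner quit with nothing because $y+e_j>a$, the gap is at most $n(a-y)<ne_j$.

All bids are at most $y+e_j$, and $(y-m_i)^+\le\omega$. So (4) bounds the regret by $2ne_j+n\omega\le3n\mu B$. ∎

Errors on the low side cost $\mu$ times more than errors on the high side. The search therefore moves up quickly and down cautiously.

> **Algorithm 2.** Start with the anchor $u=0$ and repeat the following phase.
> 1. *Bracket.* Test $u$. If it is low, test $u+\epsilon K^i$ for $i=0,1,\dots$ until an answer is high. If it is high, test $u-\epsilon2^i$ for $i=0,1,\dots$ until an answer is low. The last two levels form a bracket.
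> 2. *Refine.* While the bracket is longer than $\epsilon$, divide it into $K$ equal parts. Test the interior division points from the top down, stopping at the first low answer. Keep the part whose lower end was low and whose upper end was high.
> 3. *Hold.* Let $u'$ be the upper end of the bracket. Test $u'+\epsilon$ for $\mu$ days, stopping at the first low answer. Use $u'$ as the next anchor.

**Theorem 3.** *On every price sequence, Algorithm 2 satisfies*
$$\mathrm{DR}_T=O(nr)\big(D\mu^{-r}+\mu(1+V_T)\big).$$
*For $1\le V\le D$, the choice $K=\lceil(D/V)^{1/(2r+2)}\rceil+1$ gives*
$$R^{\rm bin}(V)=O\big(nr\,D^{\frac1{r+1}}V^{\frac r{r+1}}\big).$$
*The implied constants are absolute.*

*Proof.* By Lemma 5 it suffices to bound $\sum_d\ell_d$. High levels are nonnegative and low levels are below $1$, so every anchor lies in $[0,2]$. Fix a phase, and let $\rho=\epsilon+\max_d|p_d-u|$, where $d$ ranges over the days of the phase.

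*Steps 1 and 2.* An upward search ends by $i=2r$, since $\epsilon K^{2r}=1$. A downward search makes $O(r\log K)$ tests. The bracket has length at most $2$, so Step 2 has at most $2r+1$ iterations. Each has fewer than $K$ tests and at most one low answer. The two steps thus contain $O(r)$ low days and $O(rK)$ high days.

A low answer at $u+\epsilon K^{i-1}$ implies $\epsilon K^{i-1}\le\rho$. A high answer at $u-\epsilon2^{i-1}$ implies $\epsilon2^{i-1}\le\rho$. All tested levels therefore lie in $[u-2\rho,\,u+K\rho]$. A high day has $\ell\le(K+1)\rho$ and a low day has $\ell\le3\mu\rho$. Since $K^2=\mu$, the two steps contribute $O(r\mu\rho)$.

*Step 3.* The answers at the ends of the final bracket give days $d',d''$ of the phase with
$$
p_{d'}\le u'<p_{d''}+\epsilon.\tag{6}
$$
If the lower end is negative, any day of the phase serves as $d''$. Hence $|u'+\epsilon-p_d|\le2\rho$ throughout the phase. Step 3 has at most $\mu$ high days and one low day, so it contributes $O(\mu\rho)$.

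*Summing over phases.* If Step 3 stops at a low answer on day $d$, then $p_d>p_{d'}+\epsilon$ by (6). The number of phases is thus $N\le1+D/\mu+V_T/\epsilon$.

The first phase has $\rho\le2$. By (6), each later phase has $\rho$ at most $2\epsilon$ plus the variation of $(p_d)$ over that phase and its predecessor. Therefore
$$
\sum_{\text{phases}}\rho\le2+2\epsilon N+2V_T\le4+2\epsilon D/\mu+4V_T .
$$
Multiplying by $O(r\mu)$ completes the proof. ∎

### 4.4. A Frequency Cap of One against Fixed Sequences

Let $g(S)=\min\{|S|,1\}$ and
$$
\theta=\Big(\frac{(n+1)!\,V}{2nD}\Big)^{\frac1{n+1}}.
$$
The last formula of Section 3.4 equals $D\theta^n/n!$. A fixed sequence cannot learn from the learner's bids, so she can use one random number for the whole day.

**Theorem 4.** *We have $R^{\rm fix}(V)\le D\theta^n/n!+1/(2\theta)+V$. For fixed $n$, this is $(1+o(1))D\theta^n/n!$ as $V\to\infty$ and $V/D\to0$.*

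*Proof.* Each day, draw $Z$ uniformly from $[0,\theta]$ and set
$$
\delta_i=\frac{Z^{n+1-i}}{(n+1-i)!},\qquad 1\le i\le n+1 .
$$
Until her first win of the day, the learner bids the previous price plus $\delta_i$ in round $i$, capped at $1$. Afterwards she abstains.

Let $\Delta_i$ be the positive part of the price change into round $i$. Let $w$ be the day's variation, including the change into its first round. A first win in round $i$ gives regret at most $\delta_i+w$. No win gives regret at most $1=\delta_{n+1}$. A loss in round $i$ requires $\delta_i<\Delta_i$. So the day's regret is at most
$$
w+\delta_1+\sum_{i=1}^n\delta_{i+1}\mathbf 1(\delta_i<\Delta_i).
$$
Since $d\delta_i/dZ=\delta_{i+1}$, the $i$-th summand has mean at most $\Delta_i/\theta$. Summing over days,
$$
\mathbb E[\mathrm{DR}_T]\le V_T+\frac{D\theta^n}{(n+1)!}+\frac{V_T+1}{2\theta}.
$$
Both claims follow from $V/(2\theta)=nD\theta^n/(n+1)!$. ∎

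## 5. Dynamic Regret Lower Bounds

### 5.1. Minimax Lower Bound under an Arbitrary Valuation

The opponents play their optimal posted-price strategy and add small random spikes. Whatever the learner bids, the threat of a spike costs her as much as a random failure would.

**Theorem 5.** *For every $\lambda\ge0$, we have $\Phi(\lambda)\ge\Phi_{q(2\lambda+1)}(\lambda)$. Consequently $\Psi(V)\le3R(V)+V$.*

*Proof.* Let $\mu=2\lambda+1$ and $q=q(\mu)$. In round $t$ the opponents take the smallest maximizer $x_t$ of (1) at $(x_{1:t-1},S_{t-1})$. They draw $\xi_t$ from Lemma 3(b) with $s=s_t$, and play $m_t=x_t+\xi_t$. This is at most $1$ by Lemma 2. The opening price is $m_0=x_1$.

Equality holds in (3), and $G_t\le s_t$. Given the past, $\xi_t$ is independent of the learner's action. Lemma 3(b) therefore gives $\mathbb E[Y_t-Y_{t-1}]\ge\mu\mathbb E[\xi_t]$, whether she bids or abstains. Hence
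$$
\mathbb E\Big[Y_T-\mu\sum_t\xi_t\Big]\ge\Phi_q(\lambda).
$$
We also have $V_T\le\mathrm{var}(x)+2\sum_t\xi_t$ and $\mathrm{OPT}(m)\ge\mathrm{OPT}(x)-\sum_t\xi_t$. By (2),
$$
\mathrm{DR}_T-\lambda V_T\ge Y_T-(2\lambda+1)\sum_t\xi_t,
$$
which proves the first claim.

For the second, Lemma 1 and $\Phi\ge0$ give
$$
\Psi(V)\le\Phi_q(\lambda)+\lambda V+(2\lambda+1)V\le3\big(\Phi(\lambda)+\lambda V\big)+V .
$$
Minimize over $\lambda$ and apply Lemma 1 again. ∎

### 5.2. Minimax Lower Bounds for Campaigns and Quotas

**Theorem 6.** *(a) For every campaign, $R(V)\ge H(V)-V/2$.*

*(b) For a quota $1\le k<n$ and $0<V\le rD/n$, we have $R(V)\ge\frac1{80}(A+\min\{k,r\}V)$.*

*Proof.* (a) In the posted-price market, post the constant price attaining the maximum in $U(q)$. Given the past and her random seed, the learner's behavior during a day is a plan. Hence $\Phi_q(\lambda)\ge DU(q)$. By Lemma 1 and Theorem 5,
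$$
R(V)\ge\inf_{\lambda\ge0}\{\lambda V+DU(q(2\lambda+1))\}=H(V)-V/2 .
$$

(b) We first show that $H(V)\ge A/24$. Take $z$ from (5). If $\mu>n/(12rz)$, then $\mu V/2>A/24$. Otherwise $q=q(\mu)$ satisfies $nq\ge4rz$. At price zero, any $r$ failed rounds force a gap of at least $1$, so $U(q)\ge\mathbb P(|F_q|\ge r)$. There are two cases.

- If $z\ge1/2$, then $nq\ge2r$. A binomial median is at least the integer part of the mean, so the probability is at least $1/2$.
- If $z<1/2$, split $[n]$ into $r$ groups of size at least $n/(2r)$. Each group meets $F_q$ independently with probability at least $1-e^{-2z}\ge z$. The probability is thus at least $z^r$.

In both cases $DU(q)\ge A/2$. Part (a) now gives $A\le24R(V)+12V$.

Next we bound the cost of not knowing when to buy. Let $n_1=\lfloor n/2\rfloor$, $\eta=V/(2D)\le1/2$ and $m_0=1/2$. On each day, the price is $1/2$ for the first $n_1$ rounds and $1/2+\varsigma\eta$ afterwards, where $\varsigma$ is a fresh uniform sign. Then $V_T\le V$.

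Suppose the learner wins $N_1$ early rounds and $N_2$ late rounds. Her reward is at most
$$
\frac k2-\frac{|N_1+N_2-k|}2-\varsigma\eta N_2\le\frac k2-\varsigma\eta(k-N_1).
$$
The right side has mean $k/2$, because $N_1$ is independent of $\varsigma$. The benchmark buys the $k$ cheapest rounds and has mean
$$
\frac k2+\frac\eta2\big(\min\{k,n-n_1\}-(k-n_1)^+\big)=\frac k2+\frac\eta2\min\{k,n-k\}.
$$
Thus $R(V)\ge\min\{k,n-k\}V/4$. Since $n-k=r-1\ge1$, this implies both $V\le4R(V)$ and $\min\{k,r\}V\le8R(V)$. Hence $A\le72R(V)$, and the claim follows. ∎

**Remark 1.** Spare opportunities protect against lost auctions, but they also give the benchmark more freedom to time its purchases. If $r\le k$ and $n/r\le D/V\le2^r$, the regret is $\Theta((n/r+r)V)$. The two effects balance when about $\sqrt n$ of the day's $n$ auctions are spare.

### 5.3. Minimax Lower Bound against Fixed Sequences

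A fixed sequence must guess in advance where the learner will bid. We use spikes of geometrically increasing size and geometrically decreasing probability.

**Theorem 7.** *For every campaign $g$ there is a constant $c_g>0$ such that, for all $1\le V\le D$,*
$$R^{\rm fix}(V)\ge c_gD^{\frac1{r+1}}V^{\frac r{r+1}}.$$

*Proof.* Choose a price $x$ with no $(r+1)$-robust plan. Then $x<a\le1$. Let $\gamma\in(0,1]$ be a lower bound on the positive values of $\mathrm{gap}_x$. Set
$$
\eta=\min\{1-x,\ \gamma/8,\ 2^{-n-4}\}\cdot(V/D)^{\frac1{r+1}},\qquad h_j=\eta^{r+1-j}\quad(1\le j\le r+1).
$$
For $F\subseteq[n]$ with $|F|\le r$, let the daily price vector $m^F$ equal $x+h_j$ at the $j$-th smallest element of $F$, and $x$ elsewhere. Its spikes sum to at most $2\eta h_{|F|+1}$.

*One day.* We claim that for every deterministic one-day policy there is an $F$ such that, on $m^F$,
$$
\mathrm{gap}_x(S)+\sum_{i\in S}(b_i-x)\ge\gamma h_{|F|+1}.\tag{7}
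$$
All terms on the left are nonnegative.

Suppose first that, for some $F$ with $|F|<r$, the policy bids at least $x+h_{|F|+1}$ on $m^F$ in a round later than every element of $F$. That bid wins, so (7) holds.

Suppose this never happens. Define a plan that orders exactly when the policy would bid at least $x$ on $m^{F'}$, where $F'$ is the set of orders that have failed so far, truncated to the first $r$. This plan is not $(r+1)$-robust at $x$. So some run of it, whose set $F$ of failed orders has $|F|\le r$, ends with gap at least $\gamma$.

On $m^F$ the policy wins exactly the set acquired in that run. Indeed, its bid in round $i$ is the same as on $m^{F\cap[i-1]}$. If $i\notin F$, the price is $x$, and the policy wins exactly when the plan orders. If $i\in F$, the price is $x+h_{|F\cap[i-1]|+1}$, which exceeds the bid by assumption. Since $h_{|F|+1}\le1$, this proves (7).

By (4) and (7), the regret on this $m^F$ is at least $\gamma h_{|F|+1}/2$. Now draw $F$ with probability proportional to $\eta^{|F|}$. The normalizing constant is at most $(1+\eta)^n\le2$. Regret is nonnegative, so every policy has expected daily regret at least $\gamma\eta^r/4$.

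*Joining the days.* Set $m_0=x$ and draw $F$ independently for each day. Charge each draw twice the sum of its spikes, which bounds its contribution to $V_T$. A charge is at most $4\eta\le1/2$, and its mean is at most $2^{n+2}\eta^{r+1}\le V/(4D)$.

Use a day's draw only if the charges drawn on earlier days sum to at most $V/2$. Otherwise keep the price at $x$ for that day. Then $V_T\le V/2+1/2\le V$ always. By Markov's inequality each draw is used with probability at least $1/2$, and this event is independent of the draw itself. The expected regret is therefore at least $\gamma D\eta^r/8$. ∎

### 5.4. Minimax Lower Bound for a Frequency Cap of One

The next construction resembles equilibrium bidding in sequential first-price auctions (Milgrom and Weber 2000), with a Poisson number of rivals who each want one impression.

**Theorem 8.** *For the quota $k=1$ and fixed $n$, we have $R^{\rm fix}(V)\ge(1-o(1))D\theta^n/n!$ as $V\to\infty$ and $V/D\to0$.*

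*Proof.* Let $C_j(z)=e^{-z}\sum_{l\ge j}z^l/l!$. Then $C_0=1$. For $j\ge1$, the function $C_j$ increases strictly from $C_j(0)=0$, and
$$
(e^zC_j(z))'=e^zC_{j-1}(z),\qquad C_j(z)\le z^j/j!.
$$

Fix $\kappa\in(0,1)$ and set $z_0=\kappa\theta$. Each day, list the points of a fresh unit-rate Poisson process on $(0,z_0)$ in decreasing order as $z_1,z_2,\dots$, padding the list with zeros. The price in round $i$ is $m_i=C_{n+1-i}(z_i)$.

*One day.* Define the learner's cost as $1$ minus her reward for the day. Suppose that she has not yet won, that $j$ rounds remain, and that the last point was $z$. We claim that her expected cost is at least $C_j(z)$. This is clear for $j=0$.

For $j\ge1$, the next point has density $e^{-(z-u)}$ at $u\in(0,z)$, with its remaining mass at $0$. A bid of at least $C_j(z)$ wins surely and costs at least that much. Any smaller bid equals $C_j(w)$ for some $w\in[0,z)$. By induction its expected cost is at least
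$$
e^{-(z-w)}C_j(w)+\int_w^ze^{-(z-u)}C_{j-1}(u)\,du=C_j(z).
$$
Abstaining costs at least the same integral with $w=0$. This proves the claim.

The density of $z_i$ on $(0,z_0)$ is at most $(z_0-z)^{i-1}/(i-1)!$. Therefore
$$
\mathbb E[m_i]\le\int_0^{z_0}\frac{(z_0-z)^{i-1}}{(i-1)!}\,\frac{z^{n+1-i}}{(n+1-i)!}\,dz=\frac{z_0^{n+1}}{(n+1)!}.
$$
The benchmark's cost is at most $m_1$. So the expected daily regret is at least
$$
C_n(z_0)-\frac{z_0^{n+1}}{(n+1)!}=(1-o(1))\frac{\kappa^n\theta^n}{n!}.
$$

*Joining the days.* Set $m_0=0$ and charge each draw $2\sum_im_i\le2n$. By the choice of $\theta$, the sum of the $D$ independent charges has mean at most $\kappa V$. Its variance is at most $2nV$.

Use a draw only if the earlier charges sum to at most $V-2n$, and otherwise set the day's prices to zero. Then $V_T\le V$ always. By Chebyshev's inequality, each draw is used with probability $1-o(1)$, uniformly over days, and this event is independent of the draw itself. Summing over days and letting $\kappa\uparrow1$ proves the theorem. ∎

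**Remark 2.** For a cap of one, $r=n$ and $c=1$. In the limit of Theorem 8,
$$
\frac{R(V)}{R^{\rm fix}(V)}\longrightarrow\Big(\frac{(n+1)!}{2^n}\Big)^{\frac1{n+1}}.
$$
This ratio is $1$ in the additive case $n=1$, and it grows like $n/(2e)$. The bound in the proof of Theorem 4 is affine in $V_T$, so it also covers non-adaptive random sequences with $\mathbb E[V_T]\le V$. The gap is therefore due to adaptivity alone.

## 6. Conclusion

A variation budget on competing bids acts on a first-price bidder like a small probability that each purchase fails. Her dynamic regret is governed by how well her valuation tolerates such failures. The rate $\sqrt{TV}$ is the first member of a hierarchy $T^{1/(r+1)}V^{r/(r+1)}$, which approaches the rate $V$ of Lipschitz problems as the redundancy grows.

Several questions remain. The leading constant against fixed sequences is determined here only for a cap of one, and it is open under binary feedback. Our policies are tuned using $V$. The recursion behind Algorithm 1 is not efficient in general, although Algorithm 2 needs only robust plans, which are greedy for matroids.
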